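\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\approx}
\newcommand{\B}{\not\approx}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\NGT}{\mathit{NG}}
\newcommand{\DEU}{\mathrm{DEU}}
\newcommand{\TIME}{\mathsf{TIME}}
\newcommand{\LS}{\mathsf{L}}
\newcommand{\sy}[1]{\mathit{#1}}

\title{Tight Conditional Lower Bounds for Dynamic E-unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic E-unification, introduced by Han and Lynch, asks whether a fixed non-ground theory is consistent with a changing set of ground (dis)equations, which may contain free symbols. We show that backtracking can make each change almost as expensive as starting again. Our hypothesis is that no single polynomial bounds the time needed for all problems in logarithmic space. Under it, for every theory with a model of at least two elements, no algorithm that preprocesses a ground set of size $n$ in polynomial time into $n^{1+o(1)}$ words has amortized operation time $O(n^{1-\varepsilon})$. This is tight for congruence closure. For each $k\ge 2$ we give a theory that is decided from scratch in time $\Ot(n^k)$ and for which, under the same hypothesis, no deterministic algorithm has preprocessing time $n^{k+o(1)}$ and operation time $O(n^{k-\varepsilon})$. With no hypothesis, we prove that this theory is as hard to maintain as any problem decidable in time $\Ot(n^k)$. The proofs rest on a simulation of random access machines by ground equations.
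\end{abstract}

\section{Introduction}

An SMT solver working in a quantified equational theory holds two sets of formulas. One is a small, fixed set $\NGT$ of non-ground (dis)equations. The other is a large set $G$ of ground (dis)equations, which changes whenever the solver makes a decision or backtracks. Han and Lynch~\cite{HL} call the task of deciding $\NGT\cup G$ through these changes \emph{dynamic E-unification}. They aim for an algorithm that stays efficient as $G$ changes. For this they design an ordering $<_G$, an inference system Sup($G$) and a cycle test LPOGC, but they give no complexity bounds. We ask how efficient any such algorithm can be.

If literals are only added, congruence closure needs polylogarithmic amortized time per literal. We show that this gain over recomputation is lost once the most recent literal can also be retracted, unless the algorithm spends polynomially more on preprocessing. Tight lower bounds for dynamic problems usually assume that some static problem has a particular exponent, and several such assumptions have recently been refuted. We assume only that the time exponents of problems in logarithmic space are unbounded. We call this the \emph{Logspace Hypothesis} (LH).

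Our results concern deterministic algorithms and ground sets of size $n$, which may contain free symbols. Times per operation are amortized, and $\varepsilon>0$ is arbitrary.

\begin{enumerate}
\item Let $\NGT$ have a model with at least two elements. Under LH, no algorithm has polynomial preprocessing time, $n^{1+o(1)}$ words of memory after preprocessing, and operation time $O(n^{1-\varepsilon})$. Recomputation matches this bound for the empty theory and for the theory of $\sy{car}$ and $\sy{cdr}$. The lower bound also applies separately to evaluating $<_G$, to the side condition of the Instantiation rule of Sup($G$), and to the cycle test.
\item For every $k\ge1$ there is a theory $\NGT_k$ that is decided from scratch in time $\Ot(n^k)$. Under LH, no algorithm for it has preprocessing time $n^{k+o(1)}$ and operation time $O(n^{k-\varepsilon})$. Without retraction, polylogarithmic operation time is possible.
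\item With no hypothesis, and allowing any polynomial preprocessing, $\NGT_k$ has operation time $\Ot(n^\theta)$ if and only if \emph{every} language decidable in time $\Ot(N^k)$ can be maintained under bit flips in time $\Ot(N^\theta)$.
\end{enumerate}

For memory of arbitrary polynomial size we do not obtain the first bound from LH. There we prove a trade-off with the complexity of circuit satisfiability.

The starting point is that ground equations have random access to their own data.

\begin{example}
The following equations store a table with four entries at the root $r$:
\[
f(r,0)\A r_0,\qquad f(r,1)\A r_1,\qquad f(r_i,j)\A d_{ij}\quad (i,j\in\{0,1\}).
\]
The equation $o\A f(f(r,y_1),y_2)$ reads the table at an address that is not yet known. Asserting $y_1\A1$ and $y_2\A0$ merges $o$ with $d_{10}$. The size of each further read is proportional to the length of an address, not to the size of the table.
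\end{example}

So a ground theory can simulate any algorithm with polylogarithmic overhead, including a supposed fast algorithm for dynamic E-unification. That algorithm evaluates a ground theory $n^\varepsilon$ times for about the price of one evaluation. Writing its run as a ground theory gives a theory of about the same size that does $n^\varepsilon$ times as much work. Repeating this step gives any polynomial speedup for computations with a small state.

After the preliminaries we define $\NGT_k$ and prove the upper bounds. We then compile programs into ground theories, and derive from this the third result and the lower bounds. Next we treat the components of Sup($G$) and the theory of lists with length and append. The last section compares our results with earlier work.

\section{Preliminaries}

Variables are capital letters and are universally quantified. A \emph{theory} $\NGT$ is a fixed finite set of equations $u\A u'$ and disequations $u\B u'$. It is \emph{nontrivial} if it has a model with at least two elements. Direct powers preserve (dis)equations, so a nontrivial theory has an infinite model.

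We write $G$ for a finite set of ground (dis)equations, which may use symbols that do not occur in $\NGT$. Its \emph{size} is its number of symbol occurrences. As in~\cite{HL}, $=_G$ is the congruence generated by the equations of $G$, $\sy{Sub}(G)$ is the set of subterms of $G$, and $\sy{Sub}_G(G)$ is the set of terms congruent to a member of $\sy{Sub}(G)$.

Algorithms are deterministic programs for a word RAM. On problems of size $n$, words have $w=O(\log n)$ bits. There is a constant number of registers, including the program counter. Each instruction touches at most one memory cell and is computed by a Boolean circuit constructible in time $w^{O(1)}$. The usual arithmetic is available, so a program can run another one, with shorter words and separate memory, at constant overhead. Cells hold zero until they are written. An \emph{image} lists the registers and the nonzero cells with their addresses, and its size is the number of entries. By logging the writes of a run, we obtain its final image with logarithmic overhead.

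The notation $\Ot$ hides polylogarithmic factors. $\TIME(N^d)$ is the class of languages decided in time $O(N^d)$ on inputs of length $N$, and $\LS$ is deterministic logarithmic space. We use the time hierarchy theorem in the form $\TIME(N^{d'})\not\subseteq\TIME(N^{d})$ for $1\le d<d'$~\cite{CR}. The exponents $a,b,c$ below are positive rationals.

We state the dynamic problem with very restricted changes, since that makes lower bounds stronger.

\begin{definition}
The problem $\DEU(\NGT)$ begins with \textsc{Init}$(G_0)$, where $G_0$ has size $n$. The current set $G$ consists of $G_0$ and a stack of at most $n$ literals, initially empty. There are three \emph{operations}:
\begin{itemize}
\item \textsc{Push} adds an equation or disequation between two constants of $G_0$ to the stack.
\item \textsc{Pop} removes the top literal.
\item \textsc{Check} reports whether $\NGT\cup G$ is satisfiable.
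\end{itemize}
In a \emph{$(p,s,t)$-algorithm}, \textsc{Init} takes time $O(p)$ and leaves an image of size $O(s)$, and for every $r$ the first $r$ operations take total time $O(s+rt)$.
\end{definition}

An algorithm whose total time, including \textsc{Init}, is $O(p+rt)$ with $p\ge n$ is a $(p,p,t)$-algorithm.

\begin{definition}
The \emph{Logspace Hypothesis} LH states that there is no $d$ with $\LS\subseteq\TIME(N^d)$.
\end{definition}

LH holds if any one of the following three statements is false.

\begin{lemma}\label{lem:lh}
If LH fails, then:
\begin{enumerate}
\item there is one $d$ such that cliques of each fixed size can be detected in time $O(N^d)$;
\item for every $\delta>0$, satisfiability of a circuit $\Phi$ with $v$ inputs is decidable in time $2^{\delta v}|\Phi|^{O(1)}$;
\item $\LS\ne\mathsf P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\LS\subseteq\TIME(N^d)$. Detecting a clique of fixed size is in $\LS$. For each fixed integer $j$, so is satisfiability of circuits padded to length $|\Phi|+2^{\lceil v/j\rceil}$; take $j\ge d/\delta$. The last claim follows from the time hierarchy theorem.
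\end{proof}

We will use ground sets to compute functions. From now on $0$ and $1$ also denote two free constants.

\begin{definition}\label{def:computes}
Let $G$ be a set of ground equations in which the distinct constants $0,1,y_1,\dots,y_m$ and the constants $o_1,\dots,o_{m'}$ occur. For $\beta\in\{0,1\}^m$ put $G[\beta]=G\cup\{y_i\A\beta_i\mid 1\le i\le m\}$. Then $G$ \emph{computes} $F\colon\{0,1\}^m\to\{0,1\}^{m'}$ \emph{modulo} $\NGT$ if, for all $\beta$,
\begin{enumerate}
\item[(i)] $\NGT\cup G[\beta]\models o_j\A F(\beta)_j$ for every $j$, and
\item[(ii)] $\NGT\cup G[\beta]\cup\{0\B1\}$ is satisfiable.
\end{enumerate}
\end{definition}

A dynamic algorithm evaluates such a function with few operations.

\begin{lemma}\label{lem:round}
Suppose $G$ computes $F$ modulo $\NGT$. After \textsc{Init}$(G)$, any value $F(\beta)$ can be found with $2m+3m'$ operations, starting and ending with an empty stack.
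\end{lemma}
\begin{proof}
Push the equations $y_i\A\beta_i$. For each $j$, push $o_j\B1$, check, and pop. Then pop $m$ times. If $F(\beta)_j=1$, the checked set is unsatisfiable by (i). If $F(\beta)_j=0$, it is satisfiable by (i) and (ii).
\end{proof}

We call this sequence of operations a \emph{round}.

\section{The Theories $\NGT_k$}

The theory $\NGT_k$ lets a ground set describe a block of equations once and use it many times. The term $\sy{at}(X_1,\dots,X_{k-1},Z)$ stands for the copy of the constant $Z$ in the block whose number has digits $X_1,\dots,X_{k-1}$.

\begin{definition}
Let $\NGT_1=\emptyset$. For $k\ge2$, write $\vec X$ for $X_1,\dots,X_{k-1}$. Then $\NGT_k$ consists of the equation
\[
f\big(\sy{at}(\vec X,\sy{fst}(I)),\ \sy{at}(\vec X,\sy{snd}(I))\big)\A \sy{at}(\vec X,\sy{res}(I))\tag{$A_0$}
\]
and, for $1\le i\le k-1$, the equation
\[
\sy{at}(X_1,\dots,X_{i-1},\sy{src}(E),\sy{hi},\dots,\sy{hi},\sy{old}(I))
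\A
\sy{at}(X_1,\dots,X_{i-1},\sy{dst}(E),\sy{lo},\dots,\sy{lo},\sy{new}(I)).\tag{$A_i$}
\]
Here $\sy{at}$ has arity $k$, and $\sy{lo}$ and $\sy{hi}$ are constants.
\end{definition}

One pass of instantiation decides these theories.

\begin{theorem}[Upper bounds]\label{thm:upper}
Satisfiability of $\NGT_k\cup G$ is decidable in time $\Ot(n^k)$, where $n$ is the size of $G$. Hence $\DEU(\NGT_k)$ has an $(n,n,\Ot(n^k))$-algorithm. If \textsc{Pop} is never used, \textsc{Init} and $r$ operations can be performed in total time $\Ot(n^k)+O(r)$.
\end{theorem}
\begin{proof}
Congruence closure takes time $\Ot(n)$ on a shared representation of size $n$, also when the literals arrive one at a time~\cite{DST,NO07}. This settles $k=1$.

Let $k\ge2$ and $C=\sy{Sub}(G)\cup\{\sy{lo},\sy{hi}\}$. Let $C'$ consist of $C$ and all terms $g(u)$, where $u\in C$ and $g$ is one of the seven unary symbols of $\NGT_k$. Let $H$ be the set of instances of $\NGT_k$ in which $I$ and $E$ range over $C$ and each $X_i$ ranges over $C'$. Every axiom has at most $k$ variables, so $H$ has size $O(n^k)$ with sharing. It suffices to turn a model $\mathcal M$ of $G\cup H$ into a model of $\NGT_k\cup G$.

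Let $U$ and $U'$ be the sets of values of $C$ and $C'$ in $\mathcal M$. Add a new element $\bot$. Redefine the seven unary symbols to be $\bot$ outside $U$, and $\sy{at}$ to be $\bot$ outside $(U')^k$. Every other symbol returns $\bot$ if an argument is $\bot$, and is otherwise unchanged. The terms of $C'$ keep their values, so $G$ still holds. Consider an assignment to the variables of an axiom.

\medskip\noindent Case 1: The values of $I$ and $E$ (if present) are in $U$, and those of the $X_i$ are in $U'$.

Then both sides have the values that the sides of an instance in $H$ have in $\mathcal M$, so they are equal.

\medskip\noindent Case 2: Some variable has a value outside its set.

Every variable of an axiom occurs in each of its $\sy{at}$-terms. So each of these terms has an argument outside $U'$, and both sides are $\bot$.

\medskip
Finally, \textsc{Push} creates no new terms. Without \textsc{Pop}, we can therefore compute $H$ once and use incremental congruence closure.
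\end{proof}

\section{Ground Theories as Programs}

\subsection{Selection Programs}

We pass through straight-line programs that build and inspect immutable pairs.

\begin{definition}
A \emph{selection program} $P$ is a sequence of instructions $z:=\sy{pair}(x,x')$ and $z:=\sy{sel}(x,x')$. Here $z$ is a new name, and each of $x,x'$ is $0$, $1$, an input $y_i$ or an earlier name. A name introduced by $\sy{pair}$ is a \emph{node}. The run on $\beta$ gives each name a value, which is a bit or a node:
\begin{itemize}
\item $\sy{val}(0)=0$, $\sy{val}(1)=1$, $\sy{val}(y_i)=\beta_i$, and $\sy{val}(z)=z$ for a node $z$.
\item For $z:=\sy{sel}(x,x')$, the run fails unless $\sy{val}(x)$ is a node $u:=\sy{pair}(x_0,x_1)$ and $\sy{val}(x')$ is a bit $i$. In that case $\sy{val}(z)=\sy{val}(x_i)$.
\end{itemize}
Regard the names as constants. The set $G(P)$ contains $f(z,0)\A x$ and $f(z,1)\A x'$ for each instruction $z:=\sy{pair}(x,x')$, and $f(x,x')\A z$ for each instruction $z:=\sy{sel}(x,x')$.
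\end{definition}

The equations follow the run and never identify two different values.

\begin{lemma}\label{lem:sel}
Suppose the run of $P$ on $\beta$ does not fail.
\begin{enumerate}
\item $G(P)[\beta]\models z\A\sy{val}(z)$ for every name $z$.
\item $G(P)[\beta]$ holds in the following structure $\mathcal R$. Its elements are the bits, the nodes and $\bot$. Each name denotes its value. For a node $u:=\sy{pair}(x_0,x_1)$ and a bit $i$ we set $f(u,i)=\sy{val}(x_i)$, and $f$ is $\bot$ elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is by induction along $P$. Only an instruction $z:=\sy{sel}(x,x')$ needs an argument. With $u$ and $i$ as in the definition,
\[
z\A f(x,x')\A f(u,i)\A x_i\A\sy{val}(x_i)=\sy{val}(z).
\]
For the second part, the equations of a $\sy{pair}$ instruction hold by the definition of $f$, and the others hold by the definition of $\sy{val}$.
\end{proof}

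Next we simulate a RAM by the standard method of path copying. A bit string is represented by nested pairs. The memory is represented by a complete binary tree of depth $w$, with shared subtrees, whose leaves represent words. A configuration is the pair of the memory and the string of register bits.

\begin{lemma}\label{lem:ram}
Fix a RAM program. Given a word length $w$, an image $D$ of size $S$, and the addresses of $m$ input cells and $m'$ output cells, the following blocks of instructions can be constructed, with size and construction time as stated. None of them fails when used as described.
\begin{itemize}
\item $\sy{Load}$, of size $(S+m)w^{O(1)}$, builds the configuration $D$ with $y_1,\dots,y_m$ in the input cells.
\item $\sy{Step}$, of size $w^{O(1)}$, maps a configuration to its successor, or to a copy of itself if it is halting. The only outside names it uses are $0$, $1$ and the name of the given configuration.
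\item $\sy{Read}$, of size $m'w^{O(1)}$, extracts the lowest bit of each output cell from a configuration.
\end{itemize}
\end{lemma}
\begin{proof}
For a bit $\alpha$, the expression $\sy{if}(\alpha;x_0,x_1)=\sy{sel}(\sy{pair}(x_0,x_1),\alpha)$ has the value of $x_\alpha$. Negation is $\sy{if}(\alpha;1,0)$ and conjunction is $\sy{if}(\alpha;0,\alpha')$. So Boolean circuits are simulated with constant overhead. Packing or unpacking a string takes linearly many instructions.

Let $u_0$ be the root of the memory and let $\alpha_1\dots\alpha_w$ be an address. The instructions $u_i:=\sy{sel}(u_{i-1},\alpha_i)$ reach the word $u_w$ stored there. To replace it by a word $u_w'$, compute for $i=w,\dots,1$
\[
u'_{i-1}:=\sy{if}\big(\alpha_i;\ \sy{pair}(u_i',\sy{sel}(u_{i-1},1)),\ \sy{pair}(\sy{sel}(u_{i-1},0),u_i')\big).
\]
Then $u_0'$ is the root of the new memory. This uses $O(w)$ instructions, and the instructions do not depend on the values of the $\alpha_i$.

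$\sy{Load}$ builds the zero memory with $O(w)$ instructions, using one node per level. It then writes the cells of $D$ and the inputs, and adds the registers. $\sy{Read}$ performs $m'$ reads. $\sy{Step}$ unpacks the registers and computes by a circuit the address that is touched, or address zero if there is none. It reads that word, computes by a circuit the new registers and the new word, writes the word, and packs the result.
\end{proof}

\subsection{Compilation Modulo $\NGT_k$}

Modulo $\NGT_k$, a computation of length $T$ fits into a ground set of size about $T^{1/k}$.

\begin{theorem}[Compilation]\label{thm:compile}
Fix $k\ge1$ and a RAM program. Let $w$, $D$, $S$, $m$ and $m'$ be as in Lemma~\ref{lem:ram}, and let $T\ge1$. Suppose that for every $\beta$ the program, started from $D$ with $\beta$ in the input cells, halts within $T$ steps with $F(\beta)$ in the output cells. Then a set $G$ that computes $F$ modulo $\NGT_k$ can be constructed, with size and construction time
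\[
(S+m+m'+T^{1/k})\,w^{O(1)}.
\]
For $k=1$, the set $G$ uses only $f$ and constants, and it computes $F$ modulo every nontrivial theory in which these symbols do not occur.
\end{theorem}
\begin{proof}
Put $R=\lceil T^{1/k}\rceil$. Let $P$ consist of $\sy{Load}$, then $R^k$ consecutive copies of $\sy{Step}$, then $\sy{Read}$. Let $o_1,\dots,o_{m'}$ be the results of $\sy{Read}$. The run on $\beta$ does not fail, and $\sy{val}(o_j)=F(\beta)_j$.

\medskip\noindent Case 1: $k=1$.

Take $G=G(P)$. Lemma~\ref{lem:sel}(1) gives condition (i) of Definition~\ref{def:computes}. For (ii), inject the finite structure $\mathcal R$ into an infinite model of the theory. Transfer the constants and $f$ along the injection, and extend $f$ arbitrarily.

\medskip\noindent Case 2: $k\ge2$.

Let $B$ be a block of $R$ consecutive copies of $\sy{Step}$, leading from a configuration named $\sy{in}$ to one named $\sy{out}$. The middle of $P$ consists of copies of $B$, indexed by $\tau\in\{1,\dots,R\}^{k-1}$ in lexicographic order. For a name $z$ of $B$, including $0$, $1$ and $\sy{in}$, let $z^\tau$ be the corresponding name of $P$. Thus $0^\tau=0$, $1^\tau=1$, and $\sy{in}^{\tau'}=\sy{out}^\tau$ if $\tau'$ is the successor of $\tau$. Let $\sy{start}=\sy{in}^{(1,\dots,1)}$ and $\sy{end}=\sy{out}^{(R,\dots,R)}$.

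Take a new constant $\hat z$ for each name $z$ of $B$, and further new constants $d_j,e_j,c_\eta,l_0,l_1,l_2$. The set $G$ consists of:
\begin{enumerate}
\item[(a)] $\sy{lo}\A d_1$, $\sy{hi}\A d_R$, and $\sy{src}(e_j)\A d_j$, $\sy{dst}(e_j)\A d_{j+1}$ for $1\le j<R$;
\item[(b)] $\sy{fst}(c_\eta)\A\hat x$, $\sy{snd}(c_\eta)\A\hat x'$, $\sy{res}(c_\eta)\A\hat z$ for each equation $\eta=(f(x,x')\A z)$ of $G(B)$;
\item[(c)] $\sy{old}(l_0)\A\hat0$, $\sy{new}(l_0)\A\hat0$, $\sy{old}(l_1)\A\hat1$, $\sy{new}(l_1)\A\hat1$, $\sy{old}(l_2)\A\widehat{\sy{out}}$, $\sy{new}(l_2)\A\widehat{\sy{in}}$;
\item[(d)] $G(\sy{Load})$, $G(\sy{Read})$, and the four equations
\begin{align*}
\sy{at}(\sy{lo},\dots,\sy{lo},\hat0)&\A0, & \sy{at}(\sy{lo},\dots,\sy{lo},\widehat{\sy{in}})&\A\sy{start},\\
\sy{at}(\sy{lo},\dots,\sy{lo},\hat1)&\A1, & \sy{at}(\sy{hi},\dots,\sy{hi},\widehat{\sy{out}})&\A\sy{end}.
\end{align*}
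\end{enumerate}
Only one copy of $B$ is written down, so the bounds on size and time hold. Abbreviate $\sy{at}(d_{\tau_1},\dots,d_{\tau_{k-1}},\hat z)$ to $[z,\tau]$.

To prove (i), take a model of $\NGT_k\cup G[\beta]$. An index and its successor have the form $\tau=(\rho,j,R,\dots,R)$ and $\tau'=(\rho,j+1,1,\dots,1)$. The axiom $A_i$ with $i=|\rho|+1$, together with (a) and (c), gives
\[
[0,\tau]\A[0,\tau'],\qquad [1,\tau]\A[1,\tau'],\qquad [\sy{out},\tau]\A[\sy{in},\tau'].
\]
Hence interpreting each name $z^\tau$ as $[z,\tau]$ is unambiguous. By (d), it agrees with the given interpretation of $0$, $1$, $\sy{start}$ and $\sy{end}$. By $A_0$ and (b), the equations of every copy of $B$ then hold. So $G(P)[\beta]$ holds, and Lemma~\ref{lem:sel}(1) gives $o_j\A F(\beta)_j$.

To prove (ii), add the new constants to $\mathcal R$ as distinct elements, with $f$ equal to $\bot$ on all new pairs of arguments. Interpret $\sy{lo}$, $\sy{hi}$ and the unary symbols as (a), (b) and (c) prescribe, and give $[z,\tau]$ the value $\sy{val}(z^\tau)$. All other values of $\sy{at}$ and of the unary symbols are $\bot$. Then $G[\beta]$ and $0\B1$ hold.

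In $A_0$, if each $X_i$ is some $d_j$ and $I$ is some $c_\eta$, the instance evaluates like an equation of $G(P)$ in $\mathcal R$, so it holds. In $A_i$, if each of $X_1,\dots,X_{i-1}$ is some $d_j$, $E$ is some $e_j$ and $I$ is one of $l_0,l_1,l_2$, then both sides are the value of the same name of $P$. Under every other assignment, all $\sy{at}$-terms of the axiom are $\bot$, and so are both sides.
\end{proof}

It follows, with no hypothesis, that the exponent in Theorem~\ref{thm:upper} is the true cost of solving one instance.

\begin{corollary}
For $k\ge2$ and $0<b<1$, satisfiability of $\NGT_k\cup G$ is not decidable in time $O(n^{k-b})$.
\end{corollary}
\begin{proof}
For a language in $\TIME(N^k)$, Theorem~\ref{thm:compile} gives a set $G$ of size $\Ot(N)$ that computes its characteristic function on $N$ bits. Testing $\NGT_k\cup G[\beta]\cup\{o_1\B1\}$ would decide the language in time $\Ot(N^{k-b})$. This contradicts the time hierarchy theorem.
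\end{proof}

\section{Universality of Push and Pop}

A language has \emph{update exponent} $\theta$ if some algorithm, given a string of $N$ bits and then any $r$ bit flips one at a time, reports membership after each flip in total time $N^{O(1)}+r\cdot\Ot(N^\theta)$. Flips may occur anywhere, whereas a stack changes only at the top. We bridge this difference with the logarithmic method of Bentley and Saxe~\cite{BS}.

\begin{theorem}[Universality]\label{thm:universal}
Let $k\ge1$ and $\theta\ge0$. Then $\DEU(\NGT_k)$ has an $(n^{O(1)},n^{O(1)},\Ot(n^\theta))$-algorithm if and only if every language decidable in time $\Ot(N^k)$ has update exponent $\theta$.
\end{theorem}
\begin{proof}
Suppose every such language has update exponent $\theta$. Encode $G_0$ and $n$ stack slots in $N=O(n\log n)$ bits, so that \textsc{Push} and \textsc{Pop} flip $O(\log n)$ bits. By Theorem~\ref{thm:upper}, the encodings of sets consistent with $\NGT_k$ form a language decidable in time $\Ot(N^k)$. Its update algorithm solves $\DEU(\NGT_k)$.

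Conversely, let $\Lambda$ be decidable in time $\Ot(N^k)$, and put $\ell=\lceil\log_2(N+1)\rceil$. Consider strings $\beta=x\,W_{\ell-1}\cdots W_0$, where $x$ has $N$ bits and $W_i$ is a list of $2^i$ numbers of $\ell$ bits each. Their length is $m=O(N\log N)$. Such a string \emph{denotes} the result of flipping position $j$ of $x$ once for each occurrence of $j\in\{1,\dots,N\}$ in the lists. Membership of the denoted string in $\Lambda$ is decidable in time $\Ot(N^k)$. By Theorem~\ref{thm:compile}, it is computed by a set $G$ of size $\Ot(N)$.

Run \textsc{Init}$(G)$ and keep the equations $y_i\A\beta_i$ on the stack, with $x$ at the bottom and $W_0$ at the top. Each list is either \emph{blank} (all zero) or filled with positions. Initially $x$ is the given string and all lists are blank. A flip of position $j$ is handled as follows.

\medskip\noindent Case 1: Some list is blank, and $i$ is the least index of one.

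The lists $W_0,\dots,W_{i-1}$ hold $2^i-1$ positions. Move them to $W_i$, add $j$, and make those lists blank. This takes $O(2^i\ell)$ pops and pushes.

\medskip\noindent Case 2: No list is blank.

Apply the stored flips and the new one to $x$, and make all lists blank. This takes $O(m)$ pops and pushes.

\medskip
The filled lists behave like the digits of a binary counter. Among the first $r$ flips, Case~1 occurs with index $i$ at most $r/2^i$ times, and Case~2 occurs at most $r/2^\ell$ times. So $r$ flips take $O(r\ell^2)$ operations. After each flip we find the answer by pushing $o_1\B1$, checking and popping.
\end{proof}

In particular, backtracking is no easier than arbitrary deletion. Inserting or deleting a literal of constant size anywhere in a set of size $O(n)$ also flips $O(\log n)$ bits of a suitable encoding. So with polynomial preprocessing, it has the same amortized cost as \textsc{Push} and \textsc{Pop}, up to polylogarithmic factors.

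\section{The Lower Bounds}

\subsection{Amplification}

We now apply a dynamic algorithm to its own compiled runs. Fix a theory $\NGT$ and an algorithm for $\DEU(\NGT)$ of one of two kinds:
\begin{enumerate}
\item[(T)] $\NGT=\NGT_k$, and it is an $(n^{k+a},n^{k+a},n^{k-b})$-algorithm, where $b\le k$.
\item[(S)] $\NGT$ is nontrivial, and it is an $(n^c,n^{1+a},n^{1-b})$-algorithm, where $b\le1$ and $c\ge1+a$.
\end{enumerate}
In case (S), we choose $f$ and the constants of compiled sets outside $\NGT$. We write $F^q$ for the $q$-fold composition of $F$.

\begin{lemma}\label{lem:amplify}
Fix $K$. Let $G$ have size at most $n$ and compute $F\colon\{0,1\}^m\to\{0,1\}^m$ modulo $\NGT$, where $m\le K\log n$. Put $q=\lceil n^{a+b}\rceil$. From $G$ and $n$ we can construct a set of size $\Ot(n^{1+a})$ that computes $F^q$ modulo $\NGT$. This takes time $\Ot(n^{1+a})$ in case (T), and time $\Ot(n^c)$ in case (S).
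\end{lemma}
\begin{proof}
Consider the program that reads $\beta$ and performs $q$ rounds with the dynamic algorithm, each on the result of the one before. By Lemma~\ref{lem:round} it returns $F^q(\beta)$. This is one fixed program: it finds $q$, $m$ and the constants $0,1,y_i,o_i$ in its memory. Its words have $O(\log n)$ bits.

\medskip\noindent Case (T): We compile \textsc{Init} together with the rounds.

The starting image contains $G$ and has size $O(n)$. The running time is
\[
T=O(n^{k+a}+5mq\,n^{k-b})=\Ot(n^{k+a}).
\]
Theorem~\ref{thm:compile} gives size and construction time $\Ot(n^{1+a/k})$, which is within $\Ot(n^{1+a})$.

\medskip\noindent Case (S): We run \textsc{Init}$(G)$ ourselves and compile only the rounds.

Running \textsc{Init}$(G)$ and extracting its image takes time $\Ot(n^c)$. The image has size $O(n^{1+a})$ and does not depend on $\beta$. From this image the rounds take time
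\[
T=O(n^{1+a}+5mq\,n^{1-b})=\Ot(n^{1+a}).
\]
Theorem~\ref{thm:compile} with $k=1$ gives a set of size $\Ot(n^{1+a})$, in time $\Ot(n^{1+a})$.
\end{proof}

The result of this construction is again a valid input to it.

\begin{lemma}\label{lem:iterate}
Fix also an integer $j\ge1$, and put $\lambda=(1+a)^j$. From $G$ and $n$ as in Lemma~\ref{lem:amplify}, we can construct a set of size $\Ot(n^\lambda)$ that computes $F^Q$ modulo $\NGT$, for some
\[
Q\ \ge\ n^{(a+b)(\lambda-1)/a}\ \ge\ n^{bj}.
\]
This takes time $\Ot(n^\lambda)$ in case (T), and time $\Ot(n^{c\lambda})$ in case (S).
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:amplify} $j$ times, with size bounds $n_0=n$ and $n_{i+1}=\Ot(n_i^{1+a})$, chosen so that $n_{i+1}\ge n_i^{1+a}$. The condition $m\le K\log n_i$ persists. Since $j$ is constant, $n_j=\Ot(n^\lambda)$, and the time bounds follow. The numbers of iterations multiply, so $Q\ge\prod_{i<j}n_i^{a+b}$. It remains to note that $\sum_{i<j}(1+a)^i=(\lambda-1)/a\ge j$.
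\end{proof}

\subsection{Optimality of Recomputation}

The number of amplification steps that a logspace computation needs can be bounded independently of $a$. So we may choose $a$ afterwards, small enough that the ground set hardly grows.

\begin{theorem}[Lower bounds]\label{thm:main}
Let $0<b\le1$.
\begin{enumerate}
\item Let $\NGT$ be nontrivial and $c\ge1$. If $\DEU(\NGT)$ has an $(n^{c+a},n^{1+a},n^{1-b})$-algorithm for every $a>0$, then $\LS\subseteq\TIME(N^{c+\delta})$ for every $\delta>0$.
\item Let $k\ge1$. If $\DEU(\NGT_k)$ has an $(n^{k+a},n^{k+a},n^{k-b})$-algorithm for every $a>0$, then $\LS\subseteq\TIME(N^{k+\delta})$ for every $\delta>0$.
\end{enumerate}
In either case LH fails.
\end{theorem}
\begin{proof}
Put $\kappa=c$ in the first part and $\kappa=k$ in the second. Fix $\delta>0$ and a logspace Turing machine that halts within $N^d$ steps on inputs of length $N\ge2$. Put $j=\lceil d/b\rceil$, and then choose $a>0$ so that
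\[
(\kappa+a)(1+a)^j<\kappa+\delta .
\]
The algorithm for this $a$ is of kind (S), with $c+a$ in place of $c$, or of kind (T).

Let $x$ be an input of length $N$. The configurations of the Turing machine on $x$ are encoded by $m=O(\log N)$ bits. Let $F$ map each configuration to its successor. It fixes halting configurations and strings that encode no configuration. A RAM with $x$ in its image computes $F$ in polylogarithmic time. By Theorem~\ref{thm:compile}, in time $\Ot(N)$ we obtain a set that computes $F$ and has size at most $n$, where $N\le n=\Ot(N)$.

Lemma~\ref{lem:iterate} turns it into a set of size $\Ot(N^{\lambda})$ that computes $F^Q$, where $\lambda=(1+a)^j$ and $Q\ge N^{bj}\ge N^d$. Run \textsc{Init} on this set and perform one round on the initial configuration. The result is the halting configuration, which tells us whether $x$ is accepted. The total time is $\Ot(N^{(\kappa+a)\lambda})$, which is $O(N^{\kappa+\delta})$.
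\end{proof}

By Theorem~\ref{thm:upper}, recomputation matches the second bound, and it matches the first for $\NGT=\emptyset$. It also matches the first for the two axioms of $\sy{car}$ and $\sy{cdr}$, which need one instance each per $\sy{cons}$-term~\cite{NO80}. The proof only ever pushes $O(\log n)$ different literals on top of any one ground set.

\begin{example}
Suppose congruence closure with backtracking had preprocessing time $\Ot(n)$ and amortized operation time $O(n^{0.99})$. Then, for every $\delta>0$, cliques with $1000$ vertices could be detected in time $O(N^{1+\delta})$ in graphs given by $N$ bits.
\end{example}

When the memory exponent is fixed above $1$, the same construction gives a trade-off.

\begin{theorem}[Trade-off]\label{thm:tradeoff}
Let $\NGT$ be nontrivial, and suppose $\DEU(\NGT)$ has an $(n^c,n^{1+a},n^{1-b})$-algorithm, where $b\le1$ and $c\ge1+a$. Then for every $\delta>0$, satisfiability of a circuit $\Phi$ with $v$ inputs is decidable in time $2^{(\theta+\delta)v}|\Phi|^{O(1)}$, where
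\[
\theta=\frac{c}{c+b+b/a}<1
\]
and the degree of the polynomial depends on $\delta$.
\end{theorem}
\begin{proof}
Let $F$ act on a counter $x$ of $v$ bits and a flag $\alpha$ by
\[
F(x,\alpha)=(x+1 \bmod 2^v,\ \alpha\vee\Phi(x)).
\]
After at least $2^v$ iterations from $(0,0)$, the flag tells us whether $\Phi$ is satisfiable. By Theorem~\ref{thm:compile}, $F$ is computed by a set $G$ of size $|G|=|\Phi|^{O(1)}$.

Fix $j$, and put $\lambda=(1+a)^j$ and $\mu=\lambda(c+b+b/a)-1-b/a>0$. Apply Lemma~\ref{lem:iterate} with $n=\lceil2^{v/\mu}\rceil\,|G|$, so that $m=v+1=O(\log n)$. Run \textsc{Init} on the result and perform $\lceil n^{\lambda(c-1+b)}\rceil$ consecutive rounds. The number of iterations of $F$ is at least
\[
n^{(a+b)(\lambda-1)/a+\lambda(c-1+b)}=n^\mu\ge2^v .
\]
The total time is $\Ot(n^{c\lambda})$, which is at most $2^{(c\lambda/\mu)v}|\Phi|^{O(1)}$. As $j$ grows, $c\lambda/\mu$ tends to $\theta$.
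\end{proof}

\begin{remark}
Theorems~\ref{thm:main}(1) and~\ref{thm:tradeoff} extend to randomized algorithms, with bounded-error algorithms in their conclusions. We assume that the resource bounds hold for all coin tosses, and that on each fixed sequence of operations each answer is correct with probability at least $2/3$. In case (S) of Lemma~\ref{lem:amplify}, run $O(\log n)$ independent copies and take majority answers. The $2^m$ error-free sequences of operations are fixed in advance and contain $n^{O(1)}$ checks in total. So with probability at least $1-1/n$, all of them are answered correctly. Draw the $\Ot(T)$ coins for the rounds beforehand and store them in the image. This changes the bounds only by polylogarithmic factors. The lemma is used a constant number of times, and the final rounds are treated in the same way.
\end{remark}

\section{Sup($G$) and the List Example}

One might hope to maintain at least the tests that Sup($G$) makes on the ground theory. The ordering $<_G$ of~\cite{HL} is \emph{$G$-compatible}, meaning that comparisons depend only on congruence classes. It also has the \emph{nontheory subterm property}: a term outside $\sy{Sub}_G(G)$ is larger than its proper subterms. The Instantiation rule tests membership in $\sy{Sub}_G(G)$. For lists, LPOGC looks for a cycle in the graph that has an edge from the class of $\sy{cons}(u,u')$ to the class of $u'$, for each $\sy{cons}(u,u')\in\sy{Sub}(G)$. The lower bounds hold for each of these tests alone.

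\begin{theorem}\label{thm:components}
Theorems~\ref{thm:main}(1) and~\ref{thm:tradeoff} hold for $\NGT=\emptyset$ when \textsc{Check} is replaced by any one of the following queries, where $u$ and $u'$ are ground terms of constant size.
\begin{enumerate}
\item Given $u\ne_G u'$, report whether $u\succ u'$. The algorithm may use any strict ordering $\succ$ that is $G$-compatible and has the nontheory subterm property.
\item Report whether $u\in\sy{Sub}_G(G)$.
\item Report whether the graph above has a cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
The proofs use \textsc{Check} only within rounds, to find the bit $\sy{val}(o_j)$ in a set $G(P)[\beta]$. We show how to find this bit with each query, after adding a constant number of equations with new symbols before \textsc{Init}.

For the first two queries, add $g(0)\A1$, $h(0)\A1$ and $h(1)\A0$. Extend $\mathcal R$ accordingly, with $g(1)=\bot$. No term of $\sy{Sub}(G)$ has value $\bot$, so $g(1)\notin\sy{Sub}_G(G)$. Therefore $g(o_j)\in\sy{Sub}_G(G)$ exactly when the bit is $0$. Moreover $g(1)\succ1=_Gg(0)$. The terms $g(o_j)$ and $g(h(o_j))$ are congruent to $g(1)$ and $g(0)$ in some order. So they are not congruent to each other, and the first is the larger exactly when the bit is $1$.

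For the third query, add $\sy{cons}(e,1)\A e'$ with new constants $e$ and $e'$. Push $e'\A o_j$, ask the query, and pop. The graph has a single edge, from the class of $o_j$ to the class of $1$. The structure $\mathcal R$ extends to the new equations, so $0\ne_G1$. Hence the edge is a loop exactly when the bit is $1$.
\end{proof}

The running example of~\cite{HL} is the theory LLA of lists with length and append:
\begin{gather*}
\sy{car}(\sy{cons}(X,Y))\A X,\qquad \sy{cdr}(\sy{cons}(X,Y))\A Y,\qquad s(X)\B\sy{zero},\\
\sy{len}(\sy{nil})\A\sy{zero},\qquad \sy{len}(\sy{cons}(X,Y))\A s(\sy{len}(Y)),\\
\sy{app}(\sy{nil},W)\A W,\qquad \sy{app}(\sy{cons}(X,Y),Z)\A\sy{cons}(X,\sy{app}(Y,Z)).
\end{gather*}
For this theory we need no free function symbol. We do not claim a matching upper bound here.

\begin{theorem}
Theorems~\ref{thm:main}(1) and~\ref{thm:tradeoff} hold for LLA even if the ground sets contain only $\sy{app}$ and free constants.
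\end{theorem}
\begin{proof}
Write $\sy{app}$ for $f$ in $G(P)$. Only condition (ii) in Case~1 of Theorem~\ref{thm:compile} needs a new proof. Fix a run of $P$, and add the bits and nodes to the signature of LLA as constants. Orient the six equations of LLA from left to right. Add the rule $\sy{app}(u,i)\to\sy{val}(x_i)$ for each node $u:=\sy{pair}(x_0,x_1)$ and each bit $i$. This system is left-linear and has no overlaps, so it is confluent~\cite{Rosen}.

The constants $0$ and $1$ are distinct normal forms, and no term headed by $s$ rewrites to the normal form $\sy{zero}$. So the ground terms modulo this system form a model of LLA and of $0\B1$. Interpreting each name by its value makes $G(P)[\beta]$ true.
\end{proof}

\section{Related Work and Conclusion}

Kozen~\cite{Kozen} simulated circuits by ground equations to show that their word problem is $\mathsf P$-complete. Fast algorithms for that problem are given in~\cite{DST,NO80,NO07}. Theorem~\ref{thm:upper} is a locality argument of the kind studied in~\cite{Ganzinger}. It is well known that immutable pairs simulate mutable storage with logarithmic overhead; see~\cite{Pippenger}. Complete problems for dynamic computation were studied in~\cite{Reif,MSVT}. Theorem~\ref{thm:universal} is a result of that kind which preserves exponents on a RAM and needs only stack operations.

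Conditional lower bounds for dynamic problems were developed in~\cite{AW14,HKNS}. The closest earlier bound we know is that of Majewski and Pilipczuk~\cite[Lemma~3.1]{MP}. Under the Strong Exponential Time Hypothesis (SETH), they exclude update time $O(n^{1-\varepsilon})$ for dynamic circuit evaluation after any polynomial preprocessing. The fact that Theorem~\ref{thm:tradeoff} holds with \emph{some} $\theta<1$ follows by their kind of argument. What is new is that $\theta$ tends to $0$ with $a$, so that for almost linear memory the same tight bound follows from a hypothesis that names no exponent.

This matters because the 3SUM and APSP hypotheses have been refuted~\cite{AW26}. Refutations of the Exponential Time Hypothesis, and hence of SETH, have also been announced; see~\cite{Ko,MIT}. The hypothesis of~\cite{Cygan} on formulas of unbounded clause width is reported in~\cite{MIT} to remain open, and by Lemma~\ref{lem:lh} it implies LH.

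The idea of applying a supposed algorithm to an encoding of itself is not ours. It appears in the exponential amplification lemma of Paturi and Pudl\'ak~\cite{PP} and in the self-improvement theorems of Williams~\cite{Williams}. Both concern static satisfiability problems, and Lemma~\ref{lem:iterate} follows their pattern. To make it tight for a data structure, the encoding must simulate random access with almost no overhead. This is not known to be possible for Boolean circuits, but Theorem~\ref{thm:compile} shows that it is possible for ground equations.

Under LH, then, no choice of ordering, inference rules or indexing gives dynamic E-unification a polynomial advantage over recomputation for all theories, within the preprocessing bounds of Theorem~\ref{thm:main}. Some questions remain. We do not know whether LH alone excludes operation time $O(n^{1-\varepsilon})$ with memory of arbitrary polynomial size. We also do not know the dynamic complexity of a single non-ground disequation, where all the work lies in unification modulo $G$. Finally, our ground sets are built so that a few assertions set off a long chain of merges. Restricting such chains may be the way to obtain useful upper bounds.

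\end{document}
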